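# Exponential ReLU DNN Expression of Holomorphic Maps Without Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $d\in\mathbb N$, let $u:[-1,1]^d\to\mathbb R$ extend holomorphically to a Bernstein polyellipse. Opschoor, Schwab and Zech showed that deep ReLU neural networks of size $N$ approximate $u$ in $W^{1,\infty}([-1,1]^d)$ with error $O(\exp(-bN^{1/(d+1)}))$. We give a short, self-contained proof of their theorem in which no multiplication is emulated. We approximate $u$ by a linear combination of the functions $e^{\nu\cdot x}$ and replace the exponential by its piecewise linear interpolant. One refinement identity shows that the interpolant on $2^m$ cells is exactly a ReLU network of width $6$ and depth $m$. The argument also removes the factor $\log N$ from the original depth bound.

**Keywords** Deep ReLU neural networks · Holomorphic maps · Exponential sums · Exponential convergence

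## 1 Introduction

Deep neural networks (DNNs) with ReLU activation realize piecewise affine functions, yet they approximate analytic maps at rates that are exponential in a power of the network size. A basic result of this kind is the main theorem of Opschoor, Schwab and Zech [12, Theorem 3.6]. For $u:[-1,1]^d\to\mathbb R$ holomorphic on a Bernstein polyellipse, it provides ReLU DNNs of size at most $N$ and depth $O(N^{1/(d+1)}\log N)$ whose $W^{1,\infty}$-error is $O(\exp(-bN^{1/(d+1)}))$. This note gives a simpler proof of that theorem.

### 1.1 Earlier Results on DNN Expression of Analytic Maps

Geometric rates for shallow networks with smooth activation were obtained by Mhaskar [10]. For the ReLU, the starting point has been Yarotsky's approximation of the square, and hence of the product of two numbers [14]. E and Wang [3] applied it to convergent power series. In [12], product networks are composed to emulate monomials, then univariate Legendre polynomials, and then their tensor products. The errors in values and derivatives are followed through each stage.

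Constructions based on Chebyshev polynomials were given in [5, 11]. For recent variants of the theorem, see [7] and [8, Lemma G.17]. All proofs of the ReLU rate known to us compose approximate multiplications and must control the resulting propagation of errors.

### 1.2 Contributions

We prove [12, Theorem 3.6] under the same hypotheses, in the same norm and for the same class of networks, with the smaller depth bound $N^{1/(d+1)}$. Our networks realize the explicit functions
$$
x\mapsto\sum_{|\nu|\le n}c_\nu\, I(\nu\cdot x),
$$
where $I$ is a piecewise linear interpolant of $\exp$. Since $I$ is realized exactly, no approximation is ever fed into another one. The emulation error, including that of the gradient, is therefore a univariate linear interpolation error. Apart from elementary calculus, the proof uses only Laurent series with Cauchy's estimate.

### 1.3 Outline

Section 2 fixes the architecture and constructs the network for $I$. Section 3.1 treats approximation by exponential sums, and Sect. 3.2 contains the main result, Theorem 3.2. Section 4 relates the ingredients to the literature.

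### 1.4 Notation

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. For $\mu\in\mathbb Z^d$ let $|\mu|:=\sum_j|\mu_j|$. The set $\Lambda_n:=\{\nu\in\mathbb N_0^d:|\nu|\le n\}$ has at most $(n+1)^d$ elements.

For $\rho=(\rho_j)_{j=1}^d\in(1,\infty)^d$ we put $\rho_{\min}:=\min_j\rho_j$. The open Bernstein polyellipse is
$$
\mathcal E_\rho:=\mathcal E_{\rho_1}\times\dots\times\mathcal E_{\rho_d},\qquad
\mathcal E_{\rho_j}:=\{(z+z^{-1})/2:\ z\in\mathbb C,\ 1\le|z|<\rho_j\}.
$$
The norm $\|f\|_{W^{1,\infty}}$ is the largest of the $L^\infty([-1,1]^d)$-norms of $f,\partial_1f,\dots,\partial_df$. The letter $C$ denotes constants that depend only on $u$, $\rho$ and $d$, and may differ between occurrences.

## 2 Deep Neural Network Approximations

### 2.1 DNN Architecture

Let $\sigma(t):=\max\{0,t\}$ act componentwise on vectors. As in [12], a *ReLU DNN* of *depth* $L\in\mathbb N_0$ is a composition
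$$
A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1
$$
with affine maps $A_\ell$. In particular, there are no skip connections. Its *size* is the total number of nonzero weights and biases of the $A_\ell$. Its *width* is the largest number of neurons in one of its $L$ hidden layers.

### 2.2 ReLU DNN Interpolation of the Exponential Function

For $a<b$ and $m\in\mathbb N$, let $I$ be the continuous, piecewise linear interpolant of $\exp$ on the partition of $[a,b]$ into $2^m$ cells of length $\delta:=2^{-m}(b-a)$.

**Proposition 2.1** *On $[a,b]$, the function $I$ is realized exactly by a ReLU DNN of width $6$ and depth $m$. Moreover,*
$$
\|\exp-I'\|_{L^\infty([a,b])}\le\delta e^b,\qquad
\|\exp-I\|_{L^\infty([a,b])}\le\delta^2e^b. \tag{2.1}
$$

*Proof* In Step 1 we split the interpolant into three parts and determine how they change when the mesh is halved. In Step 2 we read off the network and estimate the error.

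**Step 1.** For $h>0$ and $r\in\mathbb Z/3\mathbb Z$, let $F^h_r\ge0$ be the continuous, piecewise linear function with nodes $a+kh$, $k\in\mathbb Z$, and nodal values
$$
F^h_r(a+kh):=\begin{cases}e^{a+kh}&\text{if }k\equiv r \pmod 3,\\ 0&\text{otherwise.}\end{cases}
$$
Then $I=F^\delta_0+F^\delta_1+F^\delta_2$ on $[a,b]$. We claim that, with subscripts read modulo $3$,
$$
F^{h}_{2r}=F^{2h}_r-e^{-h}M_r-e^{h}M_{r-1}+2M_{r+1},
\qquad M_r:=\min\{e^{h}F^{2h}_r,\ e^{-h}F^{2h}_{r+1}\}. \tag{2.2}
$$

To check this, fix $k\in\mathbb Z$ and consider the coarse cell $t=a+2h(k+s)$, $s\in[0,1]$. With $c:=e^{a+(2k+1)h}$, on this cell
$$
F^{2h}_k=ce^{-h}(1-s),\qquad F^{2h}_{k+1}=ce^{h}s,\qquad F^{2h}_{k+2}=0 .
$$
Hence $M_k=c\min\{s,1-s\}$ and $M_{k+1}=M_{k+2}=0$. For $r=k,\ k+1,\ k+2$, the right-hand side of (2.2) therefore equals, respectively,
$$
ce^{-h}\sigma(1-2s),\qquad ce^{h}\sigma(2s-1),\qquad 2c\min\{s,1-s\}.
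$$
These are the restrictions to the cell of $F^h_{2k}$, $F^h_{2k+2}$ and $F^h_{2k+1}=F^h_{2k+4}$. This proves (2.2).

**Step 2.** We have
$$
F^{2h}_r=\sigma(F^{2h}_r),\qquad
M_r=e^h\sigma(F^{2h}_r)-\sigma\big(e^hF^{2h}_r-e^{-h}F^{2h}_{r+1}\big),
$$
and $r\mapsto2r$ permutes $\mathbb Z/3\mathbb Z$. So (2.2) computes the triple $(F^h_r)_r$ from the triple $(F^{2h}_r)_r$ with one hidden layer of six neurons.

The triple $(F_r^{b-a})_r$ is an affine function of $t\in[a,b]$. Starting from it, we halve the mesh $m$ times and add the three outputs. After merging consecutive affine maps, this is a DNN of width $6$ and depth $m$ that realizes $I$.

Finally, by the mean value theorem, on each cell $I'=e^\xi$ for some $\xi$ in that cell. This gives the first bound in (2.1). Integrating from an endpoint of the cell gives the second. $\square$

## 3 Exponential Expression Rate Bounds

### 3.1 Approximation by Exponential Sums

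We apply Bernstein's classical argument for Chebyshev series (cf. [13, Chapter 8]) in the variables $e^{x_j}$. The Chebyshev polynomials are defined by $T_k(\cos\theta)=\cos k\theta$. They satisfy $T_{k+1}(y)=2yT_k(y)-T_{k-1}(y)$. On $[-1,1]$ we have $|T_k|\le1$, and also $|T_k'|\le k^2$ because $|\sin k\theta|\le k|\sin\theta|$.

**Proposition 3.1** *Let $d\in\mathbb N$ and $\rho\in(1,\infty)^d$, and let $u:[-1,1]^d\to\mathbb R$ extend holomorphically to $\mathcal E_\rho$. There are $\gamma\in(0,1]$, depending only on $\rho_{\min}$, and $C=C(u,\rho,d)$ such that for every $n\in\mathbb N$ there exist real numbers $(c_\nu)_{\nu\in\Lambda_n}$ with*
$$
\Big\|u-\sum_{\nu\in\Lambda_n}c_\nu e^{\nu\cdot x}\Big\|_{W^{1,\infty}}\le Ce^{-\gamma n},
\qquad \sum_{\nu\in\Lambda_n}|c_\nu|\le C\,6^n. \tag{3.1}
$$

*Proof* We expand $u$ in Step 1 and truncate the expansion in Step 2.

**Step 1.** With the principal branch of the logarithm, set
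$$
\psi(t):=\frac{e^t-\cosh1}{\sinh1},\qquad
\chi(z):=\log\Big(\cosh1+\frac{z+z^{-1}}2\,\sinh1\Big).
$$
The function $\psi$ maps $[-1,1]$ onto itself, and $0<\psi'\le3$ there. The function $\chi$ is holomorphic near the unit circle and maps the circle into $[-1,1]\subset\mathcal E_{\rho_{\min}}$. By compactness, there is $\gamma=\gamma(\rho_{\min})\in(0,1]$ such that $\chi$ maps a neighborhood of the annulus $R:=\{e^{-2\gamma}\le|z|\le e^{2\gamma}\}$ holomorphically into $\mathcal E_{\rho_{\min}}$.

Thus $w(z):=u(\chi(z_1),\dots,\chi(z_d))$ is holomorphic near the compact set $R^d$. It has a Laurent expansion
$$
w(z)=\sum_{\mu\in\mathbb Z^d}w_\mu z^\mu,\qquad |w_\mu|\le Ce^{-2\gamma|\mu|}. \tag{3.2}
$$
The bound is Cauchy's estimate on the torus with radii $e^{2\gamma}$ where $\mu_j\ge0$ and $e^{-2\gamma}$ where $\mu_j<0$.

Given $x\in[-1,1]^d$, write $\psi(x_j)=\cos\theta_j$. Then $\chi(e^{\pm i\theta_j})=x_j$, so $u(x)=w(e^{\pm i\theta_1},\dots,e^{\pm i\theta_d})$ for each of the $2^d$ choices of signs. Averaging over the signs and taking real parts gives
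$$
u(x)=\sum_{\mu\in\mathbb Z^d}\operatorname{Re}(w_\mu)\,P_\mu(x),\qquad
P_\mu(x):=\prod_{j=1}^dT_{|\mu_j|}(\psi(x_j)). \tag{3.3}
$$

**Step 2.** Let $u_n$ be the sum of the terms in (3.3) with $|\mu|\le n$. Since $\|P_\mu\|_{W^{1,\infty}}\le1+3|\mu|^2$, the series converges absolutely in $W^{1,\infty}$ by (3.2), and
$$
\|u-u_n\|_{W^{1,\infty}}\le Ce^{-\gamma n}\sum_{\mu\in\mathbb Z^d}(1+3|\mu|^2)e^{-\gamma|\mu|}\le Ce^{-\gamma n}.
$$

The function $T_k(\psi(t))$ is a real polynomial of degree $k$ in $e^t$. Let $s_k$ be the sum of the absolute values of its coefficients. Then $s_0=1$ and $s_1=(1+\cosh1)/\sinh1<5/2$. The recurrence gives $s_{k+1}\le5s_k+s_{k-1}$, whence $s_k\le6^k$.

For $|\mu|\le n$, it follows that $P_\mu$ is a linear combination of the $e^{\nu\cdot x}$, $\nu\in\Lambda_n$, with coefficients of absolute sum at most $6^n$. As $\sum_\mu|w_\mu|\le C$, the function $u_n$ has the form required in (3.1). $\square$

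### 3.2 ReLU DNN Approximation

The main result follows by combining the two propositions.

**Theorem 3.2** *Let $d\in\mathbb N$ and $\rho\in(1,\infty)^d$, and let $u:[-1,1]^d\to\mathbb R$ extend holomorphically to $\mathcal E_\rho$. There are $\beta'>0$, depending only on $\rho_{\min}$, and $C=C(u,\rho,d)$ such that for every $N\in\mathbb N$ some ReLU DNN $\tilde u_N$ satisfies*
$$
\operatorname{size}(\tilde u_N)\le N,\qquad \operatorname{depth}(\tilde u_N)\le N^{\frac1{d+1}}, \tag{3.4}
$$
*and*
$$
\|u-\tilde u_N\|_{W^{1,\infty}([-1,1]^d)}\le C\exp\big(-\beta'N^{\frac1{d+1}}\big). \tag{3.5}
$$

*Proof* In Step 1 we define an approximation $\hat u_n$ and bound its error. In Step 2 we count its weights, and in Step 3 we choose $n$.

**Step 1.** For $n\in\mathbb N$, take $\gamma$ and $(c_\nu)$ from Proposition 3.1. Take $I$ from Proposition 2.1 with $[a,b]=[-n,n]$ and $m=6n$, so that $\delta=2n\,64^{-n}\le1$. For $\nu\in\Lambda_n$ and $x\in[-1,1]^d$ we have $\nu\cdot x\in[-n,n]$, and we set
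$$
\hat u_n(x):=\sum_{\nu\in\Lambda_n}c_\nu\,I(\nu\cdot x).
$$
The Lipschitz function $x\mapsto e^{\nu\cdot x}-I(\nu\cdot x)$ is constant if $\nu=0$. Otherwise, outside finitely many hyperplanes, its $j$th partial derivative is $\nu_j(e^{\nu\cdot x}-I'(\nu\cdot x))$. By (2.1), its $W^{1,\infty}$-norm is at most $n\delta e^n$ in both cases. With (3.1) we obtain
$$
\|u-\hat u_n\|_{W^{1,\infty}}\le Ce^{-\gamma n}+Cn^2\Big(\frac{6e}{64}\Big)^n\le Ce^{-\gamma n}, \tag{3.6}
$$
because $6e/64<e^{-1}\le e^{-\gamma}$.

**Step 2.** By Proposition 2.1, each term $c_\nu I(\nu\cdot x)$ is a DNN with $d$ inputs, width $6$ and depth $6n$. Its size is thus at most
$$
6(d+1)+42(6n-1)+7\le256\,d\,(n+1)\le16^{d+1}(n+1).
$$
We place these at most $(n+1)^d$ networks side by side and add their outputs in the output layer. This realizes $\hat u_n$ with
$$
\operatorname{size}(\hat u_n)\le\big(16(n+1)\big)^{d+1},\qquad\operatorname{depth}(\hat u_n)=6n. \tag{3.7}
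$$

**Step 3.** For $N\ge32^{d+1}$, let $n:=\lfloor N^{1/(d+1)}/16\rfloor-1\ge1$ and $\tilde u_N:=\hat u_n$. Then (3.7) gives (3.4). Since $n\ge N^{1/(d+1)}/16-2$, (3.6) gives (3.5) with $\beta':=\gamma/16$. For $N<32^{d+1}$, take the zero network, which has size and depth $0$, and enlarge $C$. $\square$

**Remark 3.3** The depth bound in [12, Theorem 3.6] is $CN^{1/(d+1)}\log_2N$. It follows from (3.4) for $N\ge2$, and it holds for $N=1$ because $\tilde u_1$ has depth $0$. Theorem 3.2 therefore contains that theorem in full.

**Remark 3.4** (Dependence on $u$) Only the output layer of $\tilde u_N$ depends on $u$. The $w_\mu$ are the Fourier coefficients of $w$ on the unit torus, where $w$ involves only the values of $u$ on $[-1,1]^d$. Hence the output weights are linear in $u$ and continuous with respect to the $L^\infty([-1,1]^d)$-norm.

## 4 Conclusion

### 4.1 Main Result

The exponent $1/(d+1)$ has a direct reading in this proof. Accuracy $e^{-\gamma n}$ is reached with $O(n^d)$ exponentials, and each of them takes $O(n)$ mesh halvings at six neurons apiece. Identity (2.2) replaces the product networks, the polynomial emulation and the network calculus of [12, Sects. 2.2 and 2.3].

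### 4.2 Related Results

That the span of the $e^{\nu\cdot x}$ is an algebra underlies the classical density proof for ridge functions, see Diaconis and Shahshahani [2]. Proposition 3.1 combines this observation with Bernstein's argument, and is close in spirit to [10].

Realizing a dyadic interpolant with one layer per mesh halving is the idea of Yarotsky's network for $t^2$ [14]. Huybrechs [6] approximated the exponential without product networks, by folding and then unfolding the argument. His networks carry the folded arguments along, so their width grows with the number $m$ of folds. Constant width matters here, since a cost of order $m^2$ per exponential would give only the exponent $1/(d+2)$.

Exact realizations of refinement iterates with fixed width and linear depth are due to Daubechies et al. [1]. Level-dependent masks are treated by Li and Wang [9] and by Gantumur [4]. The interpolant $I$ arises from such a level-dependent scheme, so a version of Proposition 2.1 with unspecified constants lies within the scope of those more involved constructions. Grouping translates by residue classes is also used in [4], and for hat functions modulo $3$ in [15]. None of these results is needed above. What we add is the explicit one-layer step (2.2) and its use to prove the rate for holomorphic maps.

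### 4.3 Generalizations and Limitations

Every real-analytic function on $[-1,1]^d$ extends holomorphically to some $\mathcal E_\rho$. After an affine change of variables, Theorem 3.2 thus applies to real-analytic functions on any compact box.

We have not optimized $\beta'$, and it does not exploit anisotropy of $\rho$. The weights may be exponentially large in $n$; neither Theorem 3.2 nor [12, Theorem 3.6] restricts their magnitude. The companion result for rectified power units [12, Theorem 3.10], where products are exact, is not treated here.
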